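# The Running Maximum of AMSGrad Can Save Exponentially Many Samples in Lazy Neural TD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing bounds for neural temporal difference (TD) learning with AMSGrad have the same order as those for plain TD, so they do not show what the optimizer contributes. We prove that it can contribute an exponential factor. We consider a wide two-layer ReLU network with a frozen output layer, trained along one trajectory with steps proportional to $1/\sqrt t$. On a constructed family of episodic processes of size parameter $n$, AMSGrad learns the value function from polynomially many samples, at exponential width and with almost all activation patterns unchanged. Every kernel method needs $2^{\Omega(n)}$ samples on this family. In the infinite-width limit the same lower bound holds for plain TD. It also holds for the same algorithm with its running maximum deleted, for every base step size and second-moment parameter, under mild conditions on momentum and damping. The upper bound follows from a finite-time estimate in which the Gaussian initialization is conditioned on the observed rewards.

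**Keywords:** Temporal difference learning; AMSGrad; Lazy training; Sample complexity; Kernel lower bounds.

## 1. Introduction

TD learning [2] evaluates a policy by fitting each prediction to the next reward and the next prediction. In practice the predictor is a neural network and the optimizer is adaptive. Most finite-time theory concerns the lazy regime, in which a wide network stays close to its linearization [3, 4].

Fu and Wu [1] combine neural TD with AMSGrad [5], and state an $O(1/\sqrt T)$ rate for the resulting algorithm, NTD-AMSGrad. Xu and Gu [4] obtain this rate without adaptivity. Other analyses of adaptive TD either recover the non-adaptive rate or improve it by assuming that the semi-gradients decay [6, 7, 8]. This leaves open whether AMSGrad can learn anything that the alternatives cannot learn from a comparable sample.

There are reasons to doubt it. The running maximum was introduced to repair a counterexample to Adam [5], but such examples disappear when Adam's second-moment parameter is tuned to the problem [9]. On some losses the maximum provably slows optimization [10]. Moreover, lazy gradient descent is a kernel method, and kernel methods cannot efficiently learn even one ReLU neuron [14, 15]. On the other hand, adaptive methods can leave the span of the data [11, 12], and their lazy limit is nonlinear [13].

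We show that the running maximum can use this nonlinearity to select neurons. A large step makes the network overshoot at rewarded states, much as in the catapult phase of [17]. The next visit gives a huge gradient to every neuron active at such a state, and the maximum remembers it permanently. The remaining neurons are those whose activations are consistent with the rewards. They may be exponentially rare, but they receive correspondingly larger steps.

Our contributions are as follows.

- For a structured class of episodic processes, we bound the error of NTD-AMSGrad in terms of a function class built from the initialization *conditioned on the rewards*. The probability of the conditioning event affects the required step size and width, but not the number of samples.
- We deduce an exponential separation from every kernel method, with a single ReLU neuron as the target.
- We show that the maximum is responsible. On the same family, the lazy algorithm without it needs exponentially many samples, even when tuned to the reward.

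These are existence results. The chain and features are designed, the trajectory starts at the beginning of an episode, and the polynomial exponents are large. We make no claim about training outside the lazy regime, and we use none of the estimates in [1].

Section 2 fixes notation. Section 3 gives the algorithm and the processes. Section 4 states and proves the results, and Section 5 concludes.

## 2. Preliminaries

A fixed policy induces a finite irreducible Markov chain $(s_t)_{t\ge1}$ on $\mathcal S$, whose elements may be state-action pairs. Let $\mu$ be its stationary law and $\|\cdot\|_\mu$ the norm of $L^2(\mu)$. The reward $r_t$ depends on $(s_t,s_{t+1})$ and on fresh noise. For a discount $\gamma\in(0,1)$, the value function satisfies
$$V(s)=\mathbb E[r_t+\gamma V(s_{t+1})\mid s_t=s].$$

States have features $\phi(s)\in\mathbb R^d$ with Euclidean norm $|\phi(s)|\le1$. The network is
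$$f(\theta;x)=\sum_{i=1}^m o_i\,\sigma(W_i\cdot x),\qquad \sigma(u)=\max(u,0),\qquad \theta=(W_1,\dots,W_m).$$
This is the two-layer network of [1] with its output weights frozen at $\pm m^{-1/2}$. We use the paired initialization of [16]. The width $m$ is even, and for $i\le m/2$ we draw $W_i=W_{i+m/2}\sim\mathcal N(0,I/m)$ independently and set $o_i=-o_{i+m/2}=1$. The initial output is zero.

For predictions $f_1,f_2,\dots$ and even $T$, the risk is
$$\mathcal R_T=\mathbb E\min\Big\{1,\ \frac2T\sum_{T/2<t\le T}\|f_t-V\|_\mu^2\Big\}.\tag{1}$$

A *kernel method* has $f_1,\dots,f_T$ in the span of $\mathcal K(s_1,\cdot),\dots,\mathcal K(s_{T+1},\cdot)$. The kernel $\mathcal K$ may be random and may depend on the chain, but not on the rewards. The coefficients are arbitrary, so kernel least-squares TD is included.

## 3. Problem Setup, Algorithm Design, and Assumptions

**Algorithm 1** (NTD-AMSGrad). Fix $\alpha,\varepsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Start from the initialization $\theta_1$, with $m_0=v_0=0$ and $\hat v_0=\varepsilon^2$. For $t=1,2,\dots$, with vector operations taken entrywise:

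1. $\Delta_t=f(\theta_t;\phi(s_t))-r_t-\gamma f(\theta_t;\phi(s_{t+1}))$ and $g_t=\Delta_t\nabla_\theta f(\theta_t;\phi(s_t))$.
2. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
3. $\hat v_t=\max(\hat v_{t-1},v_t)$.
4. $\theta_{t+1}=\theta_t-\dfrac{\alpha}{m\sqrt t}\,\dfrac{m_t}{\sqrt{\hat v_t}}$.

As in [1, 5], there is no bias correction. We omit the projection of [1], which by Lemma 1 is inactive for any ball of radius at least $P/\sqrt m$ around $\theta_1$.

*NTD-Adam* replaces line 3 by $\hat v_t=\max(\hat v_0,v_t)$. The case $\beta_1=0$ is RMSProp. *Plain TD* uses $\hat v_t=1$ and arbitrary step sizes. We write
$$c_1=1-\beta_1,\qquad c_2=\sqrt{1-\beta_2},\qquad c=c_1c_2.$$

**Infinite width.** Index neurons by $w\sim\mathcal N(0,I_d)$ and put $\chi_s(w)=\mathbf 1\{w\cdot\phi(s)>0\}$. Starting from $u_1=0$, the lazy limit (compare [13]) is
$$f_t(s)=\mathbb E_w[\chi_s\,u_t\cdot\phi(s)],\qquad g_t=\Delta_t\chi_{s_t}\phi(s_t),\qquad u_{t+1}=u_t-\frac{\alpha}{\sqrt t}\frac{m_t}{\sqrt{\hat v_t}}.\tag{2}$$
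Here $\Delta_t$ is computed from $f_t$, and lines 2 and 3 are applied separately for each $w$.

**Tags.** Fix integers $M\ge1$ and $Q\ge2$, and a power of two $J\in(M,2M]$. Take $M+1$ rows of a $J\times J$ Hadamard matrix whose first column consists of ones. In each row, replace the first entry by $Q$, repeat every other entry $Q$ times, and normalize. This gives unit vectors $q_*,q_1,\dots,q_M\in\mathbb R^R$, where $R=1+Q(J-1)$.

Before normalization, $q_i\cdot\operatorname{sign}q_j=QJ\delta_{ij}$ and $q_i\cdot q_j=Q(Q-1)+QJ\delta_{ij}$. Hence
$$|q_{j,r}|=\lambda_r\ge\frac1R,\qquad q_i\cdot\operatorname{sign}q_j=\Lambda\delta_{ij},\qquad q_i\cdot q_j=\frac{1+\omega^2\delta_{ij}}{1+\omega^2},\tag{3}$$
where $\lambda_r$ does not depend on $j$, $1\le\Lambda\le J$, and $\omega^2=J/(Q-1)$. For large $Q$ the tags are nearly parallel, yet normalized updates along different tags do not interfere.

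Fix $\kappa\in(0,1]$ and an even integer
$$N\ge2^{14}M/(c\kappa)^4.\tag{4}$$

**Assumption 1 (chain).** The chain runs in episodes of length $2N^2$ and starts at position 1. The position is part of the state. The first $N^2$ positions are deterministic:

| Positions | State type |
|---|---|
| $2$ and $N+2$ | probe |
| $2j+2$ and $N+2j+2$ | cue $j$, for $1\le j\le M$ |
| $2N$ and $N^2-1$ | cue $0$ |
| all others | blank |

The last $N^2$ positions are *task states*. They follow an arbitrary finite Markov chain, started afresh in each episode.

**Assumption 2 (features).** There are unit vectors $y_1,\dots,y_M\in\mathbb R^D$ whose entries all have magnitude at least $\kappa$. Put $y_0=-y_1$ and $q_0=q_1$. Each task state has a vector $y(s)\in\mathbb R^D$ with $|y(s)|\le1$. In dimension $d=DR+1$,
$$\phi(\text{cue }j)=(y_j\otimes q_j,0),\qquad \phi(s)=(N^{-4}y(s)\otimes q_*,0)\ \text{ for task states},$$
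$$\phi(\text{probe})=(0,1),\qquad \phi(\text{blank})=0.$$

**Assumption 3 (rewards).** We have $|r_t|\le2$ and $|V|\le1$, and $V=0$ on blanks. The probe pays an independent uniform sign. Cue $j$ pays a deterministic reward in $\{0\}\cup[\kappa,1]$. Cues 0 and 1 pay 1.

Let $Z\subset\{1,\dots,M\}$ index the cues with nonzero reward, and put
$$A=\{w:\ \chi_{\text{cue }j}(w)=0\text{ for all }j\in Z\},\qquad p=\mathbb P(A).$$
When $p>0$, let $\mathcal F_A$ consist of the functions on task states of the form
$$V^\circ(s)=\mathbb E_w[\chi_s\,h_0(w)\cdot y(s)]+\mathbb E_w[\chi_s\,h_1(w)\cdot y(s)\mid A],\tag{5}$$
with $\mathbb E|h_0|^2\le N$ and $\mathbb E[|h_1|^2\mid A]\le N$. The first term is the usual tangent class. The second is the tangent class of the conditioned initialization. Define
$$\delta_A^2=\inf_{V^\circ\in\mathcal F_A}\sum_{s\text{ task}}\mu(s)\big(V^\circ(s)-V(s)\big)^2.$$

## 4. Convergence Analysis

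**Lemma 1.** Let $\varepsilon\le1$ and $P=1+4\alpha\sqrt{Td}/c_2$. Consider NTD-AMSGrad, or NTD-Adam with $\beta_1\le\beta_2$. Up to time $T$:

- $|u_t(w)|\le P$ and $|\theta_t-\theta_1|\le P/\sqrt m$;
- the expected fraction of neurons whose activation changes at some state is at most $|\mathcal S|P/\sqrt m$;
- the risks at width $m$ and at infinite width differ by at most $8T|\mathcal S|P^2(5P/\varepsilon)^T/\sqrt m$.

**Theorem 1.** Let (4) and Assumptions 1–3 hold, with $p>0$. Suppose that $\varepsilon\le c_2\kappa^2/R$ and $N/p\le\alpha\le e^{N^6}$. For every multiple $T$ of $4N^2$ with $T\le2N^{22}$, infinite-width NTD-AMSGrad satisfies
$$\mathcal R_T\le\frac{C}{(1-\gamma)^2}\Big(\delta_A^2+\frac{N^{10}}{\sqrt T}\Big),$$
where $C$ is an absolute constant.

**Theorem 2.** Fix $\ell\ge5$, $\gamma\in(0,1)$, and the parameters $\beta_1,\beta_2\in[0,1)$ of NTD-AMSGrad. For all large $n$ there are a chain, a feature map of dimension $n^{O(1)}$, and rewards indexed by
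$$\mathcal Z=\{z\in\mathbb Z^n:\|z\|_1\le2n\},$$
which satisfy Assumptions 1–3. Each task state carries a point $x\in\{\pm1\}^n$ and has value $V_z=\sigma(z\cdot x)/(2n)$. Moreover:

**(a)** There are $T_*=n^{O(1)}$, $\alpha$ and $\varepsilon$, all independent of $z$, for which NTD-AMSGrad has $\mathcal R_{T_*}\le n^{-\ell}$ for every $z$. This holds at infinite width and at every even width $m\ge\exp(n^{O(1)})$.

**(b)** For $T<2^{n-2}$, every kernel method has $\mathcal R_T\ge1/(512n^4)$ for some $z$.

**(c)** There is a single $z$ for which $\mathcal R_T\ge1/(2000n^4)$ at infinite width, for every even $T\in[4,2^{n/13}]$ and each of the following methods:

- plain TD, with any step sizes and momentum;
- NTD-Adam, with any $\alpha>0$, $\beta_2\in[0,1)$, $\beta_1\le\min(\beta_2,1-1/n)$ and $0<\varepsilon\le\sqrt{1-\beta_2}$.

### Proof of Lemma 1

For AMSGrad, $c_2|g_\tau|\le\sqrt{\hat v_t}$ entrywise whenever $\tau\le t$. For Adam, $c_2\beta_2^{(t-\tau)/2}|g_\tau|\le\sqrt{\hat v_t}$, and $c_1\sum_{i\ge0}\beta_1^{i/2}\le2$. In both cases
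$$|m_t|/\sqrt{\hat v_t}\le2/c_2\quad\text{entrywise}.\tag{6}$$
Write the $i$th weight as $w_i/\sqrt m+o_iu_t^i/m$, with $w_i\sim\mathcal N(0,I)$. By (6), both $|u_t^i|$ and $|u_t(w)|$ are at most $P$.

Call neuron $i$ regular if $|w_i\cdot\phi(s)|>P|\phi(s)|/\sqrt m$ whenever $\phi(s)\ne0$. A regular neuron never changes its activations. A neuron is irregular with probability at most $|\mathcal S|P/\sqrt m$.

Run both systems on the same data, and let $D_t$ be the largest difference of their predictions up to time $t$. Their TD errors differ by at most $2D_t$. For a regular neuron, so do the entries of $m_t$ and $\sqrt{\hat v_t}$, after factoring out $o_i$. By (6) and $\sqrt{\hat v_t}\ge\varepsilon$,
$$|u^i_{t+1}-u_{t+1}(w_i)|\le4PD_t/\varepsilon.$$
Hence $D_{t+1}\le4PD_t/\varepsilon+\zeta$, where $\zeta$ is $2P$ times the irregular fraction, plus
$$\max_{t\le T,\,s}\Big|\frac1m\sum_i\chi_s(w_i)\,u_t(w_i)\cdot\phi(s)-f_t(s)\Big|.$$
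The functions $u_t$ do not depend on the $m/2$ independent draws, so $\mathbb E\zeta\le4T|\mathcal S|P^2/\sqrt m$. Since $D_1=0$, we get $D_T\le(5P/\varepsilon)^T\zeta$. The risks differ by at most $2\mathbb ED_T$. ∎

### Proof of Theorem 1

Put $a=\alpha\Lambda$, so that $ap\ge N$. By (4),
$$c\kappa^2/\sqrt M\ge128/(c\sqrt N).\tag{7}$$
Let $K=T/(2N^2)$ be the number of episodes. We may assume $N^{18}\le K\le N^{20}$, because the bound is trivial for smaller $K$.

**Step 1: the tags decouple.** We first run (2) with $\varepsilon=0$ and the convention $0/0=0$. Index the first $DR$ coordinates by $(k,r)$. By (3), the magnitude of each gradient entry is $\lambda_r$ times a number independent of $r$. Thus
$$\sqrt{\hat v_{t,(k,r)}}=\lambda_r\,b_{t,k}(w)$$
for some $b_{t,k}$ that is nondecreasing in $t$.

Split the momentum as $\sum_jm_t^{(j)}\otimes q_j$ according to the tag of the state that contributed. Regard $u_t$ as a $D\times R$ matrix. The middle identity in (3) gives
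$$(u_{t+1}q_j)_k=(u_tq_j)_k-\frac a{\sqrt t}\,\frac{m^{(j)}_{t,k}}{b_{t,k}}.\tag{8}$$
Predictions at a state with tag $q_j$ depend only on $u_tq_j$. Cues 0 and 1 share a tag, but no neuron is active at both.

Every cue is followed by a blank. Therefore the prediction $F_t$ at cue $j$ obeys
$$\bar m_t=\beta_1\bar m_{t-1}+c_1I_t(F_t-r_t),\qquad F_{t+1}=F_t-\eta_t\bar m_t,\tag{9}$$
where $I_t$ indicates a visit to this cue and, from the first visit on,
$$\eta_t=\frac a{\sqrt t}\,\mathbb E_w\Big[\chi_{\text{cue }j}\sum_k\frac{y_{j,k}^2}{b_{t,k}}\Big].$$
A cue with zero reward keeps prediction zero and never produces a gradient. For any other cue, $\eta_t$ is nonincreasing.

The probe obeys (9) in its own coordinate, with $D=R=1$ and $\alpha$ in place of $a$. The estimates below for predictions at cues in $Z$ apply to it as well.

In every coordinate, the first nonzero gradient occurs at a first visit to the probe or to a cue in $Z\cup\{0\}$. Here we use that almost every neuron in $A$ is active at cue 0, since $1\in Z$. This gradient has magnitude at least $\kappa^2/R$, so $v_t$ immediately reaches $\varepsilon^2$. The stated $\varepsilon$ therefore gives the same iterates as $\varepsilon=0$.

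**Step 2: the overshoot sets the preconditioner.** Let $t_1<t_2$ be the first two visits to a rewarded cue $j$. Let $r$ be its reward, and put $\Phi_j=|F_{t_2}|$. By (9),
$$c_1|r|\eta_{t_1}\le\Phi_j\le|r|\eta_{t_1}.$$
If $\Phi_j\ge2$, the second visit forces
$$b_{t,k}\ge c_2\kappa\Phi_j/2\qquad(t\ge t_2)\tag{10}$$
on all neurons active at the cue.

For $j\in Z$ we have $t_1\le4M$, and $c_2\kappa|r|\le b_{t_1,k}\le1$ on the active half of the neurons. Hence
$$2\le\frac{c_1\kappa a}{4\sqrt M}\le\Phi_j\le\frac a{c_2\kappa}\le\frac{a\sqrt N}{128}.$$
By (7) and (10), the active neurons have $b_{t,k}\ge16a/(c\sqrt N)$ for $t\ge t_2$. As $t_2\ge N$, this gives $\eta_t\le c/16$. By time $2N$, the same lower bound on $b_{t,k}$ holds everywhere off $A$.

Cue 0 is first visited at time $2N$. At that time $c_2\kappa\le b_{2N,k}\le1$ on $A$, and the neurons off $A$ contribute at most 1 to $\eta_{2N}$. Therefore
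$$2\le c_1ap/\sqrt{2N}\le\Phi_0\le ap.$$
From its second visit on, (7) and (10) give $b_{t,k}\ge32ap/(cN)$ on $A$, and hence $\eta_t\le c/8$.

Thus $\eta_t\le c_1/4$ for every rewarded cue and every $t\ge t_2$. Also $b_{t,k}\ge4$ for almost every neuron and every $t\ge N^2$.

**Step 3: the overshoot disappears.** Put $F'_t=F_t-\bar m_{t-1}/2$. By (9), both $F_{t+1}$ and $F'_{t+1}$ have the form
$$(1-2\beta_1\zeta-c_1I_t\zeta)F_t+2\beta_1\zeta F'_t+c_1I_t\zeta\,r_t,$$
with $\zeta=\eta_t$ and $\zeta=\eta_t+\frac12$ respectively. For $t\ge t_2$ these are convex combinations, since $(\frac12+\frac{c_1}4)(1+\beta_1)\le1$.

The rewards here have magnitude at most 1. So $\max(|F_t|,|F'_t|,1)-1$ never increases, and each visit multiplies it by at most $1-c_1\eta_t$. Consequently
$$|F_t|\le1+\Phi_j\prod_{t_2\le\tau<t}(1-c_1I_\tau\eta_\tau).\tag{11}$$
In particular, TD errors at the cue never exceed $2\Phi_j$ in magnitude.

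Call a time *safe* if all TD errors at task states up to that time have magnitude at most $N^4$. Up to a safe time, task gradients have entries of magnitude at most $\lambda_r$. Put $\underline b=2ap/N$ on $A$ and $\underline b=a/\sqrt N$ off $A$. At safe times $t\ge N^2$,
$$\underline b\le b_{t,k}\le N\underline b\le a\sqrt N,\qquad a\,\mathbb E_w[1/\underline b]\le N.\tag{12}$$
The upper bounds on $b_{t,k}$ also hold at earlier times. They give $\eta_t\ge1/(2\sqrt{Nt})$ for every rewarded cue. In episode $k$ this yields $c_1\eta_t\ge1/(N^2\sqrt k)$. After $k$ safe episodes, the product in (11) is therefore at most $\exp(-\sqrt k/N^2)$.

Let $t_0=2N^8$, the end of episode $N^6$. At later safe times, the TD error at cue $j$ has magnitude at most $2+\Phi_je^{-N}$. By (7), (10) and $b_{t,k}\ge4$, this is at most $b_{t_0,k}$ on the active neurons. Since $v_t\le\max(v_{t-1},g_t^2)$, we conclude that **$b_{t,k}=b_{t_0,k}$ at all safe times $t\ge t_0$.**

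If all $K$ episodes are safe, then (11), $K\ge N^{18}$ and $\alpha\le e^{N^6}$ give $|F_t|\le2$ for $t>T/2$. The cues and the probe have total mass at most $1/N$. They then contribute at most $9/N$ to $\|f_t-V\|_\mu^2$, and blanks contribute nothing.

**Step 4: the task before time $t_0$.** Let $U_t=u_tq_*$, so that
$$f_t(s)=N^{-4}\,\mathbb E_w[\chi_s\,U_t\cdot y(s)]$$
on task states. Suppose all task TD errors before a time $t\le t_0+1$ have magnitude at most 3. Then (8) and (12) give
$$|U_t(w)|\le2\sqrt{t_0}\cdot3N^{-4}a/\underline b\le9a/\underline b,\qquad |f_t(s)|\le9N^{-3}\le\tfrac12.$$
So the next task TD error is also at most 3 in magnitude. By induction, $t_0$ is safe.

Condition on the first $t_0$ steps and write $b_k=b_{t_0,k}$. Define
$$\langle U,U'\rangle=\frac1a\,\mathbb E_w\sum_kb_kU_kU'_k,\qquad \psi(s)_k=\frac{aN^{-4}\chi_sy_k(s)}{b_k},$$
with $\psi=0$ off the task. On task states $f_t(s)=\langle U_t,\psi(s)\rangle$. By (12),
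$$\|\psi(s)\|\le N^{-3},\qquad\|U_{t_0+1}\|\le9N.$$

Fix $V^\circ$ as in (5) and put $U^\circ=N^4(h_0+h_1\mathbf 1_A/p)$. Then $V^\circ(s)=\langle U^\circ,\psi(s)\rangle$. Because $b_k\le2ap$ on $A$, the factors of $p$ cancel:
$$\|U^\circ\|^2\le2N^8(N^{3/2}+2N)\le N^{10}.\tag{13}$$

**Step 5: the task after time $t_0$.** Put $G_t=c_1\sum_{\tau\le t}\beta_1^{t-\tau}\Delta_\tau\psi(s_\tau)$. At safe times $t>t_0$ we have $U_{t+1}=U_t-G_t/\sqrt t$ and $\|G_t\|\le N$.

We remove the momentum by the usual look-ahead substitution. Set
$$\bar\alpha_t=c_1\sum_{i\ge0}\frac{\beta_1^i}{\sqrt{t+i}},\qquad X_t=U_t-U^\circ-\frac{\beta_1}{c_1}\bar\alpha_tG_{t-1}.$$
Direct substitution gives
$$X_{t+1}=X_t-\bar\alpha_t\Delta_t\psi(s_t),\qquad\|X_t-(U_t-U^\circ)\|\le\frac{N^{3/2}}{\sqrt t},\qquad\|X_{t_0+1}\|\le2N^5.$$

Let episode $k>N^6$ start at time $\tau$ and the next at $\tau'$. Suppose that $\tau$ is safe and $\|X_\tau\|\le N^6$. As long as the episode remains safe,
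$$\|U_t-U^\circ-X_\tau\|\le2N^3/\sqrt\tau\le1.\tag{14}$$
Task predictions then have magnitude at most $2N^3$, so the next task TD error has magnitude at most $4N^3+2\le N^4$. Hence the whole episode is safe.

Put $e_k(s)=\langle X_\tau,\psi(s)\rangle$. Let $\delta=V^\circ-V$ on task states and $\delta=0$ elsewhere. At task times define
$$\Delta^\circ_t=(e_k+\delta)(s_t)-\gamma(e_k+\delta)(s_{t+1})+\xi_t,\qquad \xi_t=V(s_t)-r_t-\gamma V(s_{t+1}).$$
By (14), $|\Delta_t-\Delta_t^\circ|\le4/\sqrt\tau$. Also $0\le\bar\alpha_\tau-\bar\alpha_t\le N^2\tau^{-3/2}$ and $\tau^{-1/2}\le N^{-4}$. With sums taken over the $N^2$ task times of the episode,
$$\Big\|X_{\tau'}-X_\tau+\bar\alpha_\tau\sum_t\Delta_t^\circ\psi(s_t)\Big\|\le\frac{2N}\tau,\qquad\|X_{\tau'}-X_\tau\|\le\frac{N^3}{\sqrt\tau}.$$
Expanding the square yields
$$\|X_{\tau'}\|^2\le\|X_\tau\|^2-2\bar\alpha_\tau\sum_t\Delta_t^\circ e_k(s_t)+5N^7/\tau.$$

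We bound the sum pathwise, in the spirit of [18]. Both $e_k$ and $\delta$ vanish at the blank that follows the episode. The Cauchy–Schwarz and Young inequalities therefore give
$$\sum_t(\Delta_t^\circ-\xi_t)e_k(s_t)\ge\frac{1-\gamma}2\sum_te_k(s_t)^2-\frac2{1-\gamma}\sum_t\delta(s_t)^2.$$
The terms $\xi_te_k(s_t)$ have conditional mean zero by the Bellman equation. Episodes are independent, and each has expected occupation measure $2N^2\mu$. Moreover $1/(2N\sqrt k)\le\bar\alpha_\tau\le1/(N\sqrt k)$, the lower bound by Jensen's inequality. Thus
$$\mathbb E\big[\|X_{\tau'}\|^2\mid\text{past}\big]\le\|X_\tau\|^2-\frac{(1-\gamma)N}{\sqrt k}\|e_k\|_\mu^2+\frac{8N\|\delta\|_\mu^2}{(1-\gamma)\sqrt k}+\frac{5N^5}k.$$

Let $k_*$ be the first episode after $t_0$ that starts with $\|X\|>N^6$. Summing up to this stopping time gives
$$N^{12}\,\mathbb P(k_*\le K)+\frac{(1-\gamma)N}{\sqrt K}\sum_{N^6<k\le K}\mathbb E\big[\mathbf 1_{k<k_*}\|e_k\|_\mu^2\big]\le5N^{10}+\frac{16N\sqrt K\,\|\delta\|_\mu^2}{1-\gamma}.\tag{15}$$
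On $\{k_*>K\}$, Step 3 and (14) show that throughout each episode $k>K/2$,
$$\|f_t-V\|_\mu^2\le3\|e_k\|_\mu^2+3\|\delta\|_\mu^2+10/N.$$
The event $\{k_*\le K\}$ contributes at most its probability to (1). Since $K\le N^{20}$, (15) gives
$$\mathcal R_T\le C(1-\gamma)^{-2}\big(\|\delta\|_\mu^2+N^9/\sqrt K\big).$$
Take the infimum over $V^\circ$ and substitute $K=T/(2N^2)$. ∎

### Proof of Theorem 2

**The family.** Put $\nu=n^{-\ell-1}$, $\kappa=1/(2n)$ and $p_0=(40n^2)^{-n}/4$, and let
$$M=1+\Big\lceil\frac1\nu\log\frac{(4n+1)^n}{\nu p_0}\Big\rceil,\qquad Q=32n^3MJ+1.$$
Then $\omega^2=1/(32n^3M)$. Let $N$ be the least even integer satisfying (4). The numbers $M,Q,R,N$ are polynomial in $n$.

The task is a random walk on $\{\pm1\}^n$ with uniform start. Any doubly stochastic transition matrix would serve. Take $D=2n$ and
$$y(x)=\frac{(x,x)}{\sqrt{2n}},\qquad y_1=\frac{(\mathbf 1,-\mathbf 1)}{\sqrt{2n}},\qquad y_j=y(x_j)\quad(2\le j\le M),$$
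where the points $x_j$ of the cube are chosen below, independently of $z$.

Set $V_z=\sigma(z\cdot x)/(2n)$ at every task state or cue that carries the point $x$. Cues $2,\dots,M$ are thus labelled examples of the target. Set $V_z=1$ at cues 0 and 1, and $V_z=0$ elsewhere. The reward is $V_z(s_t)-\gamma V_z(s_{t+1})$, plus a random sign at the probe. Assumptions 1–3 hold, and the value function is $V_z$.

**Proof of (a).** By (3), the activations at cues $j\ge2$ and at task points $x$ are distributed jointly as the indicators that
$$g\cdot x_j/\sqrt n+\omega\xi_j>0,\qquad (g+\omega g')\cdot x>0.$$
Here $g,g'\sim\mathcal N(0,I_n)$ and $\xi_j\sim\mathcal N(0,1)$ are independent. The activation at cue 1 is independent of all of these, since $y_1\perp y(x)$.

We first bound $p$. The event $\|g+z/(2n)\|_\infty\le1/(4n^2)$ has probability at least $(40n^2)^{-n}$. On this event, $z\cdot x>0$ implies $g\cdot x\le-1/(4n)$. By Chebyshev's inequality, $\omega\xi_j\le1/(4n^{3/2})$ for all $j$ with probability at least $\frac12$. Cue 1 is inactive with probability $\frac12$. Hence $\mathbb P(A_z)\ge p_0$ for every $z$ and every list $(x_j)$.

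We choose the list by an Occam argument [19]. For uniform $x$ and standard normal $\xi$, let
$$\pi_z(g)=\mathbb P_{x,\xi}\big(z\cdot x>0,\ g\cdot x/\sqrt n+\omega\xi>0\big).$$
If the $x_j$ are independent and uniform, the expectation of $\sum_z\mathbb P(A_z,\ \pi_z(g)>\nu)$ is at most
$$(4n+1)^n(1-\nu)^{M-1}\le\nu p_0.$$
Fix a list for which the sum is at most $\nu p_0$. Then $\mathbb E[\pi_z(g)\mid A_z]\le2\nu$ for every $z$.

Let $h=(z,z)/(2\sqrt{2n})$, so that $|h|^2\le n$ and $h\cdot y(x)=z\cdot x/(2n)$. Taking $h_0=2h$ and $h_1=-h$ in (5) gives
$$V^\circ(x)=\frac{z\cdot x}{2n}\big(1-\mathbb E[\chi_x\mid A_z]\big).$$
Almost surely $\chi_{-x}=1-\chi_x$, and $g'$ is independent of $(g,A_z)$. Therefore
$$\mathbb E_x(V^\circ-V_z)^2\le2\,\mathbb E_x\big[\mathbf 1_{z\cdot x>0}\,\mathbb E[\chi_x\mid A_z]\big]=2\,\mathbb E[\pi_z(g)\mid A_z]\le4\nu.$$

Apply Theorem 1 with $T_*=2N^{22}$, $\alpha=N/p_0$ and $\varepsilon=c_2\kappa^2/R$. Since $N\ge1/\nu$, the risk is $O(\nu)$, which is below $n^{-\ell}/2$ for large $n$. Lemma 1 transfers the bound to all even widths $m\ge\exp(n^{O(1)})$.

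**Proof of (b).** We use the dimension argument of [14, 15] in the following form. If $H$ is a random space of functions with $\dim H\le2^{n-2}$, and its law does not depend on $z$, then
$$\max_z\ \mathbb E\operatorname{dist}_\mu(V_z,H)^2\ge1/(512n^4).\tag{16}$$

To prove this, restrict $\mu$ to the task states with $x_n=1$, which have mass $\frac14$. The $2^{n-1}$ parities $\prod_{i\in I}x_i$, for $I\subset\{1,\dots,n-1\}$, are orthogonal there. By Bessel's inequality their mean squared distance from $H$ is at least $\frac18$. So one parity has expected squared distance at least $\frac18$.

This parity is a $\pm1$-valued function of $S=\sum_{i\in I}x_i$, which takes at most $n$ values. For each such value $k$,
$$\mathbf 1\{S=k\}=\sigma(S-(k-1)x_n)-2\sigma(S-kx_n)+\sigma(S-(k+1)x_n).$$
All three weight vectors lie in $\mathcal Z$. The parity is thus a combination of functions $V_z$ whose absolute coefficients sum to at most $8n^2$. Minkowski's inequality gives (16).

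The trajectory does not depend on $z$, so (16) applies to the span used by a kernel method. As $\operatorname{dist}_\mu(V_z,H)\le1$, the truncation in (1) does not affect the bound.

**Proof of (c).** Draw $B=\lfloor2^{n-3}/d\rfloor$ independent neurons $w_i$. Let $H$ be spanned by the functions $s\mapsto\chi_s(w_i)\phi_j(s)$ for $i\le B$ and $j\le d$, together with
$$s\mapsto\mathbb E_w[\chi_s\chi_{s_t}]\,\phi(s)\cdot\phi(s_t),\qquad t\le2^{n/13}.$$
Fix a $z$ attaining the maximum in (16) for this $H$. The iterates of plain TD lie in $H$, which proves the claim for plain TD.

For NTD-Adam, $c_1$ and $c_2$ now refer to its own parameters. Put $\Gamma=\alpha/(2c_2)$. There are three cases.

*Case 1: $\Gamma\le2^{n/4}$.* We use Maurey's sampling argument [20]. Replace the expectation defining $f_t$ in (2) by the average over the $w_i$. The result lies in $H$. By Lemma 1, its expected squared distance from $f_t$ is at most
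$$(1+8\Gamma\sqrt{Td})^2/B\le2^{-n/3}$$
for large $n$. Hence $\mathbb E\operatorname{dist}_\mu(V_z,H)^2\le2\mathcal R_T+2^{1-n/3}$, and (16) gives the claim.

In the other two cases $\Gamma>2^{n/4}$. We examine the probe, which has value 0 and mass $1/N^2$. Let $F_t$ be its prediction. Let $g_t$ and $m_t$ denote the last coordinates of the gradient and momentum on its active neurons, and put $S_t=\sum_{\tau\le t}\beta_2^{t-\tau}g_\tau^2$. Then
$$F_{t+1}=F_t-\frac\Gamma{\sqrt t}\,\frac{m_t}{\max(\varepsilon/c_2,\sqrt{S_t})}.\tag{17}$$
By (6), $|F_t|\le4\Gamma\sqrt T$ and $S_t\le25\Gamma^2T^2$ for $t\le T$.

*Case 2: $T\log(1/\beta_2)\le8n$ or $T<8N^2$.* We show that the first overshoot is never undone. Let $t_1=2<t_2=N+2<\cdots$ be the visits to the probe.

Expand $m_t$ in (17) into the contributions of individual gradients. The first gradient moves $F$ by $c_1\Gamma/\sqrt2$ at once, and its later contributions have the same sign. Since $S_t\ge\beta_2^{t-\tau}S_\tau$ and $\beta_1\le\beta_2$, a later gradient $g_\tau$ contributes at most $2\Gamma|g_\tau|/\sqrt{\tau S_\tau}$ in total. By Cauchy–Schwarz, for $3\le t\le T$,
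$$|F_t|\ge\frac{\Gamma}{\sqrt2\,n}-2\Gamma\Big(\sum_{i\ge2}\frac1{t_i}\Big)^{1/2}\Big(\sum_{i\ge2}\frac{g_{t_i}^2}{S_{t_i}}\Big)^{1/2},$$
where the sums run over visits up to time $T$.

The first sum is at most $1/N+(1+\log T)/N^2\le2/N$. If $T<8N^2$, the second sum is at most 8. Otherwise we telescope the inequality $g_t^2/S_t\le\log\big(S_t/(\beta_2S_{t-1})\big)$, as in [21]. Since $S_{t_2}\ge(\Gamma/(2n))^2$, the second sum is at most
$$1+\log(100n^2T^2)+T\log(1/\beta_2)\le10n.$$
As $N\ge2^{18}n^4$, it follows that $|F_t|\ge\Gamma/(2n)\ge N$ for large $n$. Hence $\mathcal R_T=1$.

*Case 3: $T\log(1/\beta_2)>8n$ and $T\ge8N^2$.* We show that the predictions cannot stay bounded once the overshoot is forgotten. Choose a visit $t$ to the probe with $3T/4\le t<T$.

Suppose that the average in (1) is at most 1. Then $|F_\tau|\le N\sqrt T\le T$ for all $T/2<\tau\le T$. Splitting $S_t$ at time $T/2$ gives
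$$\max(\varepsilon/c_2,\sqrt{S_t})\le5\Gamma Te^{-n}+2T^{3/2}.$$
By (17), for large $n$,
$$|m_t|\le2T^{3/2}\big(5Te^{-n}+2T^{3/2}/\Gamma\big)\le14\cdot2^{-n/52}<1/n\le c_1.$$
But $m_t$ equals a quantity determined by the past, minus $c_1r_t$, and $r_t$ is a fresh uniform sign. So $|m_t|\ge c_1$ with probability at least $\frac12$. On that event the average in (1) exceeds 1, and therefore $\mathcal R_T\ge\frac12$. ∎

The exponential parameters in part (a) cannot be avoided in the lazy setting. A linearized network of width $m$ has its predictions in a reward-independent space of dimension $md$, so (16) forces $md>2^{n-2}$. Case 1 also applies to NTD-AMSGrad, so $\alpha$ must be exponential. The actual step $\alpha/(m\sqrt t)$ is nevertheless small.

Bias correction multiplies the steps of NTD-Adam by at most $n$, and by at least $\frac12$ at the time used in Case 3. Cases 1 and 3 tolerate these factors. Thus part (c) also holds with bias correction when $T\ge8N^2$ and $T\log(1/\beta_2)>8n$. We make no claim for bias-corrected Adam with longer memory, for AdaGrad, or for Adam under other schedules.

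## 5. Conclusion

On the episodic processes studied here, the running maximum lets a lazy network learn with the tangent class of an initialization conditioned on the rewards. This gives polynomial sample complexity on a family that is exponentially hard for kernel methods and, in the infinite-width limit, for plain TD and for the same algorithm without the maximum. The construction relies on tagged features, noiseless cues and a fixed starting state. Whether a comparable advantage survives without this structure, or when every layer is trained, remains open.
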